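\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}

\newcommand\jw{j\omega}
\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\mm{{m\times m}}
\newcommand\rlinf{\mathcal{RL}_{\infty}}
\newcommand\sg{\mathrm{SG}}
\newcommand\dd{\mathrm{d}}
\newcommand\cM{\mathcal{M}}
\newcommand\cN{\mathcal{N}}
\newcommand\cX{\mathcal{X}}
\DeclareMathOperator{\den}{den}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\newcommand{\stbt}[4]{\left[\begin{smallmatrix}#1&#2\\#3&#4\end{smallmatrix}\right]}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf Reading Dominance from the Scaled Graph:\\ An Inverse Problem for Linear Systems}
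\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\pagestyle{empty}

\begin{abstract}
We ask what the frequency-wise scaled graph of a square linear system reveals about its dominance, that is, its number of unstable poles, and about the system itself. Every proper real-rational system without imaginary poles shares its scaled graph with a system of dominance $\mu$, where $\mu$ is computed from the irreducible factors of the characteristic polynomial of the transfer matrix. No system of the same size achieves less, provided that there are at most two channels or that a generic irreducibility test is passed at one frequency. We then fix $n\geq1$ simple poles, none being the negative of a pole, and find all systems of the same size and degree that have the scaled graph of a generic system. With three or more channels, they differ only by orthogonal similarity, transposition and time reversal. With two channels, they form between $2^{n+1}$ and $2^{2n+1}$ orthogonal similarity classes, which we count exactly.
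\end{abstract}

\section{Introduction}

A linear system is $p$-dominant when $p$ of its poles lie in the open right half-plane and none on the imaginary axis \cite{Forni}. Chen, Chaffey and Sepulchre \cite{CCS} showed that the dominance of a multi-input multi-output (MIMO) feedback loop can be certified by separating two planar sets at each frequency. These sets are the frequency-wise scaled graphs of the two components. The dominance of each component is not read from the picture and has to be supplied as a hypothesis.

This paper concerns the \emph{inverse problem}: how much instability does a scaled graph force, and which systems share it? The scaled graph records neither input directions nor the sign of the phase, so one might expect it to say little about poles. In fact the answer depends on how the poles are coupled.

\begin{example}
At each frequency, the scaled graph of $g(s)=\frac{1}{s+1}+\frac{1}{s-2}$ gives $g(\jw)$ up to conjugation. The only scalar systems with this graph are $g(s)$ and $g(-s)$, and both are unstable. The system $\diag(\frac{1}{s+1},\frac{1}{s-2})$ has the same poles as $g$, but its scaled graph is that of the stable system $\diag(\frac{1}{s+1},\frac{-1}{s+2})$.
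\end{example}

Scaled relative graphs were introduced by Ryu, Hannah and Yin \cite{Ryu} and brought to feedback analysis by Chaffey, Forni and Sepulchre \cite{Chaffey}. Pates \cite{Pates} expressed the graph of a linear operator through a numerical range. The missing sign of the phase has motivated signed and rotated variants \cite{Eijnden,Yang}, and the graph has been identified with a projection of the Davis--Wielandt shell \cite{Phantom}. Exact robustness conditions for uncertainty confined to a symmetric region are given in \cite{Symmetry}. These works start from a system or an uncertainty set and derive a picture or a certificate. The closest inverse results that we know concern constant matrices \cite{Vinnikov,HS,FBR,RV} and are discussed in Section~\ref{sec:links}.

We obtain three results. The first is a formula for the least dominance compatible with a scaled graph. It is an upper bound for every system. It is exact for every two-channel system, and for every system that passes an irreducibility test at a single frequency. The other two results concern generic systems with $n$ prescribed simple poles, none being the negative of a pole. With two channels, exponentially many systems of degree $n$ share a scaled graph. With three or more channels this ambiguity disappears, and the scaled graph determines the transfer matrix, among those of its size and degree, up to three elementary symmetries.

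Section~\ref{sec:problem} formulates the problems. Section~\ref{sec:det} encodes the scaled graph in a determinant, and Section~\ref{sec:moves} gives three operations that preserve it. Section~\ref{sec:main} contains the main results and Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\emph{Notation}: The open right and left half-planes are $\C_+$ and $\C_-$. The set $\rlinf^\mm$ consists of the real-rational matrices that are bounded on $j\R$. We write $G^\sim(s)=G(-s)^T$. On scalar functions, $\sim$ replaces $s$ by $-s$. A square real-rational $U$ is all-pass if $U^\sim U=I$. The pole polynomial $d_G$ is the monic least common denominator of all minors of $G$, and its degree is the (McMillan) degree of $G$. A property is \emph{generic} if it holds outside a proper algebraic subset.

\section{Twin Systems and Problem Formulation}\label{sec:problem}

\subsection{Definitions}

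For $A\in\C^\mm$, put
\[
W(A)=\{(v^*A^*Av,\ v^*(A+A^*)v)\mid v\in\C^m,\ \|v\|=1\}.
\]
The scaled graph of \cite{CCS}, which collects the gains and angles of the pairs $(v,Av)$ with $Av\neq0$, can be written as
\begin{equation}\label{eq:sg}
\sg(A)=\{\zeta\neq0\mid(|\zeta|^2,2\,\mathrm{Re}\,\zeta)\in W(A)\}.
\end{equation}
The dominance of $G\in\rlinf^\mm$ is the number of roots of $d_G$ in $\C_+$, counted with multiplicity.

\begin{definition}
Two systems $G,H\in\rlinf^\mm$ are \emph{twins} if $\sg(G(\jw))=\sg(H(\jw))$ for all $\omega\in\R$.
\end{definition}

Twins have the same size by definition. As shown in Section~\ref{sec:det}, they always include the transpose $G^T$, the time reversal $G(-s)$, and the orthogonally similar systems $O^TGO$, where $O$ is a constant real orthogonal matrix.

\subsection{Problem Formulation}

No test that uses only the scaled graph can distinguish twins. The reach of all such tests is therefore described by the following two problems.

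\begin{problem}\label{pr:1}
Given $G\in\rlinf^\mm$, find the possible dominances of its twins.
\end{problem}

\begin{problem}\label{pr:2}
Given $G\in\rlinf^\mm$ of degree $n$, find its twins of degree at most $n$.
\end{problem}

\section{A Determinant for the Scaled Graph}\label{sec:det}

Define
\begin{gather*}
M_G=xG^\sim G+y(G+G^\sim)+zI,\\
f_G(s;x,y,z)=\det M_G,\qquad \chi_G(s,\lambda)=\det(\lambda I-G(s)).
\end{gather*}
Then $f_G$ is a form of degree $m$ in $(x,y,z)$, monic in $z$. Its coefficients lie in $\R(s^2)$ because $M_G^\sim=M_G$. At each frequency it is the polynomial that Kippenhahn \cite{Kippenhahn} attaches to a numerical range. From
\begin{equation}\label{eq:factor}
xM_G=(xG^\sim+yI)(xG+yI)+(xz-y^2)I
\end{equation}
we obtain
\begin{equation}\label{eq:conic}
f_G(s;1,-\lambda,\lambda^2)=\chi_G\,\chi_G^\sim .
\end{equation}
The form $f_G$ is unchanged by time reversal and by $G\mapsto U^\sim GU$ with $U$ all-pass. It is also unchanged by transposition, since the two factors in \eqref{eq:factor} can be swapped under the determinant.

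\begin{definition}\label{def:exposed}
A system $G\in\rlinf^\mm$ is \emph{exposed} if $m\leq2$, or if the form $f_G(\jw_0;\cdot)$ is irreducible over $\R$ for at least one $\omega_0\in[0,\infty]$.
\end{definition}

The condition ensures that no factor of $f_G$ is hidden in the interior of the graph. For $m\geq3$ it holds whenever $G(\infty)$ is generic (Remark~\ref{rem:generic} in the Appendix).

\begin{lemma}\label{lem:det}
Let $G,H\in\rlinf^\mm$. If $f_H=f_G$, then $H$ is a twin of $G$. The converse holds if $G$ is exposed.
\end{lemma}
\begin{proof}
The sets $\sg(A)$ and $W(A)$ determine each other. Indeed, $\sg(A)$ is empty only for $A=0$, and otherwise the vectors with $Av\neq0$ are dense, so $W(A)$ is recovered from \eqref{eq:sg} by taking a closure. By the Toeplitz--Hausdorff theorem, $W(A)$ is convex. Its support function is the largest eigenvalue of $xA^*A+y(A+A^*)$. Hence $G$ and $H$ are twins exactly when $f_G(\jw;x,y,\cdot)$ and $f_H(\jw;x,y,\cdot)$ have the same smallest root for all real $\omega,x,y$. This proves the first claim. Changing the sign of $(x,y)$ gives the largest root too, which settles $m\leq2$.

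Let $f_G(\jw_0;\cdot)$ be irreducible. Factors of $f_G$ over $\R(s^2)$ can be taken monic in $z$. Their coefficients are bounded on $j\R$, because their roots in $z$ are bounded for each real $(x,y)$. A factorization would thus specialize to $\omega_0$, so $f_G$ is irreducible over $\R(s^2)$. If $H$ is a twin, the resultant of $f_G$ and $f_H$ in $z$ vanishes for all imaginary $s$ and real $x,y$, hence identically. Therefore $f_G$ divides $f_H$, and the two are equal.
\end{proof}

For a monic $\chi\in\R(s)[\lambda]$, let $\den\chi$ be the monic least common denominator of its coefficients. Let $n_\pm(\chi)$ be the number of roots of $\den\chi$ in $\C_\pm$. By Gauss's lemma, $\den$ is multiplicative. The coefficients of $\chi_G$ are signed sums of minors, so
\begin{equation}\label{eq:den}
\den\chi_G\ \text{ divides }\ d_G .
\end{equation}

\section{Moving Poles under a Fixed Scaled Graph}\label{sec:moves}

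We use polynomial spectral factorization \cite{Youla}: if $Q=Q^\sim\in\R[s]^\mm$ is positive semidefinite on $j\R$ and $\det Q\not\equiv0$, then $Q=V^\sim V$ for some $V\in\R[s]^\mm$ that is invertible at every point of $\C_+$.

The first operation reverses time in a single factor of $\chi_G$. It adapts the Riccati construction that reflects zeros of a spectral factor \cite{Willems}. Here the factor is $\lambda I-G$, and the spectral variable is $\lambda$ instead of $s$.

\begin{lemma}\label{lem:flip}
Let $G\in\rlinf^\mm$ and $\chi_G=\chi_1\chi_2$, where $\chi_1$ is monic and irreducible over $\R(s)$ and $\chi_1\neq\chi_1^\sim$. There is $H\in\rlinf^\mm$ with $f_H=f_G$ and $\chi_H=\chi_1^\sim\chi_2$.
\end{lemma}
\begin{proof}
Over $\R(s)$, choose $L$ of full row rank and $A$ with $LG=AL$ and $\det(\lambda I-A)=\chi_1$. Since $\chi_1$ and $\chi_1^\sim$ are coprime, the equation
\[
XA^\sim-AX=LL^\sim
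\]
has a unique solution, and uniqueness gives $X^\sim=-X$. Take a frequency at which all these matrices are finite and $L$ has full row rank. There, $Xv=0$ implies $v^*X=0$, hence $v^*LL^*v=0$ and $v=0$. So $Y=X^{-1}$ exists.

Put $H=G+L^\sim YL$. Then $H+H^\sim=G+G^\sim$ and
\[
H^\sim H-G^\sim G=L^\sim Y(XA^\sim-AX-LL^\sim)YL=0 .
\]
Thus $H$ is bounded on $j\R$ and $f_H=f_G$. Finally, $H=G$ on $\ker L$ and $LH=(A+LL^\sim Y)L=XA^\sim X^{-1}L$, which gives $\chi_H=\chi_1^\sim\chi_2$.
\end{proof}

The second operation removes the unstable poles that do not appear in $\chi_G$.

\begin{lemma}\label{lem:remove}
For every $G\in\rlinf^\mm$ there is an all-pass $U$ such that $U^\sim GU$ is $n_+(\chi_G)$-dominant.
\end{lemma}
\begin{proof}
Choose a nonsingular $T\in\R[s]^\mm$ such that $F=T^{-1}GT$ is a direct sum of companion matrices. A companion matrix has at most one nonconstant column, so its pole polynomial is $\den$ of its characteristic polynomial. Hence $d_F=\den\chi_G$. Factor $T^\sim T=V^\sim V$ as above. Then $U=TV^{-1}$ is all-pass. The system $U^\sim GU=VFV^{-1}$ is bounded on $j\R$, and in $\C_+$ it has the poles of $F$ with their multiplicities.
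\end{proof}

The third operation adds one unstable pole.

\begin{lemma}\label{lem:add}
Let $G\in\rlinf^\mm$ be $p$-dominant and not of the form $gI$. There is a stable all-pass $U$ such that $U^\sim GU$ is $(p+1)$-dominant.
\end{lemma}
\begin{proof}
Choose $\alpha>0$ such that $G(\alpha)$ is finite and not a multiple of $I$. Choose a real unit vector $e$ that is not a left eigenvector of $G(\alpha)$, and put $U=I-\frac{2\alpha}{s+\alpha}ee^T$. At $\alpha$, the system $U^\sim GU$ has a simple pole with the rank-one residue $2\alpha\,ee^TG(\alpha)(I-ee^T)$. Elsewhere in $\C_+$, both $U$ and $U^{-1}$ are analytic.
\end{proof}

\begin{remark}
All-pass similarity thus preserves the scaled graph but need not preserve dominance. In particular, the pole count in \cite[Example~2]{CCS} is valid for constant $U$, but not for every stable all-pass $U$.
\end{remark}

\section{Main Results}\label{sec:main}

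\subsection{The Dominance Forced by a Scaled Graph}

Factor $\chi_G=\prod_i\chi_i$ into monic irreducible polynomials over $\R(s)$, with repetitions, and define
\begin{equation}\label{eq:mu}
\mu(G)=\sum_i\min\{n_+(\chi_i),\,n_-(\chi_i)\}.
\end{equation}
The following theorem answers Problem~\ref{pr:1} for exposed systems whose graph is not that of a scalar system.

\begin{theorem}[Least dominance]\label{thm:dom}
Let $G\in\rlinf^\mm$.
\begin{enumerate}
\renewcommand{\theenumi}{\textup{(\roman{enumi})}}\renewcommand{\labelenumi}{\theenumi}
\item $G$ has a $\mu(G)$-dominant twin. If $G$ has no twin of the form $gI$, it has a $q$-dominant twin for every integer $q\geq\mu(G)$.
\item If $G$ is exposed, every twin of $G$ has dominance at least $\mu(G)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Note that $n_\pm(\chi^\sim)=n_\mp(\chi)$. Apply Lemma~\ref{lem:flip} in turn to each factor with $n_+(\chi_i)>n_-(\chi_i)$, and then apply Lemma~\ref{lem:remove}. The result is $\mu(G)$-dominant, and it is a twin by Lemma~\ref{lem:det}. Larger values follow by repeating Lemma~\ref{lem:add}.

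(ii) The sum in \eqref{eq:mu} makes sense for any monic polynomial. It is additive under products and invariant under $\sim$. For a twin $H$, Lemma~\ref{lem:det} and \eqref{eq:conic} give $\chi_H\chi_H^\sim=\chi_G\chi_G^\sim$, so $\mu(H)=\mu(G)$. By \eqref{eq:den}, the dominance of $H$ is at least $n_+(\chi_H)\geq\mu(H)$.
\end{proof}

An exposed system therefore has a stable twin if and only if no irreducible factor of $\chi_G$ has poles on both sides of $j\R$.

\begin{example}
The $1$-dominant system of \cite[Example~4]{CCS} is $2\times2$ and triangular, with diagonal entries $\frac{1}{(s+1)^2}$ and $\frac{0.9}{(s+1)^2(s-1)}$. Here $\mu=\min\{0,2\}+\min\{1,2\}=1$. Its scaled graph alone proves that it is unstable.
\end{example}

\begin{example}\label{ex:hidden}
Part (ii) can fail for a system that is not exposed. Let $g=\frac{(s-1)(s+2)}{(s+1)(s-2)}$ and $G=\diag(1,-1,g)$, so that $\mu(G)=1$. At each frequency the scaled graph is the unit circle, which is also the scaled graph of $\diag(1,-1,1)$.
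\end{example}

\subsection{Twins of Minimal Degree}

Call $G$ \emph{irreducible} if $d_G\chi_G$ is irreducible in $\R[s,\lambda]$. Then $\chi_G$ is irreducible over $\R(s)$ and $\den\chi_G=d_G$. If such a system is $p$-dominant and has degree $n$, then $\mu(G)=\min\{p,n-p\}$.

\begin{corollary}\label{cor:min}
Let $G$ be exposed and irreducible, of degree $n$, and let $H$ be a twin of degree at most $n$. After replacing $H$ by $H(-s)$ if necessary, $\chi_H=\chi_G$ and $d_H=d_G$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:det} and \eqref{eq:conic}, $\chi_G$ divides $\chi_H\chi_H^\sim$. We may thus assume $\chi_H=\chi_G$. Then $d_G$ divides $d_H$ by \eqref{eq:den}.
\end{proof}

In this setting the scaled graph, which was proposed in \cite{CCS} as a bound on the eigenloci, determines them up to one global change of orientation. If the dominance $p$ is known and $2p\neq n$, the orientation is determined too. The same then holds for the closed-loop poles under any well-posed feedback $C=cI$, without a separation condition.

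We turn to Problem~\ref{pr:2}. Fix $n\geq1$ distinct numbers $a_1,\dots,a_n$, closed under conjugation, such that
\begin{equation}\label{eq:poles}
a_k+a_h\neq0\quad\text{for all }k,h .
\end{equation}
Put $d=\prod_k(s-a_k)$. Let $\Sigma$ be the set of $G\in\rlinf^\mm$ with $d_G=d$, that is, the real-rational matrices
\begin{equation}\label{eq:pf}
D+\sum_{k=1}^n\frac{R_k}{s-a_k}
\end{equation}
in which every $R_k$ has rank one.

For $m\geq2$, a generic $G\in\Sigma$ is irreducible. Indeed, irreducibility over $\C$ is a Zariski open condition on polynomials of bidegree $(n,m)$. The companion matrix of $\lambda^m-d'/d$ belongs to $\Sigma$, and $d\lambda^m-d'$ is irreducible by Eisenstein's criterion applied to its reversal.

\begin{theorem}[Two channels]\label{thm:two}
Let $m=2$ and let $G\in\Sigma$ be irreducible. Put $\hat G=dG$ and
\[
\Delta=\det(\hat G\hat G^\sim-\hat G^\sim\hat G).
\]
Suppose that $\Delta$ has degree $4n$ and simple roots, as it does generically. Let $\rho$ be the number of its roots with positive real part and nonnegative imaginary part. Then $n\leq\rho\leq2n$, and the twins of $G$ of degree at most $n$ form exactly $2^{\rho+1}$ orthogonal similarity classes. Half of these classes consist of systems $U^\sim GU\in\Sigma$ with $U$ all-pass, and the others are their time reversals.
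\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

\begin{example}
Let
\[
G=\tfrac{1}{s+1}\stbt{2}{s+2}{2s-4}{-3},\qquad
H=\tfrac{1}{s+1}\stbt{2}{s-2}{2s+4}{-3}.
\]
Both are stable and of degree one, and $H=U^\sim GU$ with $U=\diag(1,\frac{s-2}{s+2})$. Their residues have squared Frobenius norms $50$ and $26$, so $H$ is orthogonally similar to neither $G$ nor $G^T$. Here $d\chi_G=s(\lambda^2-2)+\lambda^2+\lambda+2$ is irreducible and $\Delta=-9(s^2-4)(s^2-29)$. There are eight classes of first-order twins, four of them stable.
\end{example}

\begin{theorem}[Three or more channels]\label{thm:three}
Let $m\geq3$, and fix any poles as in \eqref{eq:poles}. For generic $G\in\Sigma$, the twins of $G$ of degree at most $n$ form exactly four orthogonal similarity classes, namely those of
\[
G(s),\qquad G(s)^T,\qquad G(-s),\qquad G(-s)^T .
\]
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

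The role of the third channel can be seen near a constant diagonal system. To leading order, the graph then gives the magnitudes of the off-diagonal entries of $G-G^\sim$. A magnitude leaves the zeros free to be reflected, as in classical phase retrieval \cite{Walther}. With three channels, the reflections must also keep each residue of rank one, and this forces all zeros to be reflected or none. The rest of the proof extends this local uniqueness to generic systems.

\subsection{Links to Inverse Problems for Matrices}\label{sec:links}

At one frequency, recovering $A^*A$ and $A+A^*$ from $\sg(A)$ amounts to finding a Hermitian determinantal representation of a plane curve. For a smooth curve of degree $m$, the definite representations form a torus of dimension $(m-1)(m-2)/2$ \cite{Vinnikov}; see \cite{HS} for the related description of numerical ranges. The pointwise ambiguity thus grows with $m$. Theorems~\ref{thm:two} and~\ref{thm:three} show the opposite behavior for generic systems of fixed degree.

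Fortier Bourque and Ransford \cite{FBR} proved that the singular values of $A-cI$, for all complex $c$, determine almost every matrix up to finitely many unitary classes. The scaled graph uses only real $c$ and only the two extreme singular values \cite{Pates}. Reichstein and Vistoli \cite{RV} proved that $\det(x_0I+\sum_i x_iA_i)$ determines a generic tuple of at least three matrices up to finitely many conjugacy classes. They did so by computing the rank of a differential at one point, and we borrow this use of the differential. To pass from finiteness to an exact count for our determinant, we show that the rank drops only in codimension two and use compactness over $\R$.

\section{Conclusion}\label{sec:conclusion}

The scaled graph of an exposed system forces exactly $\mu(G)$ unstable poles. For generic systems with poles as in \eqref{eq:poles}, it leaves exponentially many candidates of the same degree with two channels, and four with three or more, up to orthogonal similarity.

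Three questions remain open. For systems that are not exposed, $\mu(G)$ is only an upper bound on the least dominance. Genericity in Theorem~\ref{thm:three} includes the feedthrough matrix, so the theorem makes no claim about the subclass of strictly proper systems. Finally, all results assume exact graphs, and we have not studied the sensitivity of the reconstruction to errors.

\appendix

\subsection{Weakly Coupled Systems}

Let $E$ have the form \eqref{eq:pf}, with complex coefficients allowed and with residues of rank at most one. The operation $\sim$ never conjugates coefficients. Put $N=E-E^\sim$. For $i\neq l$ we have $N_{li}=-N_{il}^\sim$ and
\[
N_{il}=\kappa_{il}+\sum_k\Big(\frac{R_{k,il}}{s-a_k}+\frac{R_{k,li}}{s+a_k}\Big),
\]
where $\kappa_{il}=D_{il}-D_{li}$. The $2n$ points $\pm a_k$ are distinct by \eqref{eq:poles}, and $\nu_{il}=dd^\sim N_{il}$ is a polynomial of degree at most $2n$. Call the pair $\{i,l\}$ \emph{regular} if $\nu_{il}\nu_{il}^\sim$ has degree $4n$ and simple roots.

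For fixed residues and large $\kappa=\kappa_{il}$, the roots of $\nu_{il}$ are analytic in $1/\kappa$:
\begin{equation}\label{eq:roots}
\begin{aligned}
\zeta_k^+&=a_k-R_{k,il}/\kappa+O(\kappa^{-2}),\\
\zeta_k^-&=-a_k-R_{k,li}/\kappa+O(\kappa^{-2}).
\end{aligned}
\end{equation}
So the pair is regular for large $\kappa$ whenever all the numbers $\sigma_k=R_{k,il}+R_{k,li}$ are nonzero.

Fix a real $\Lambda=\diag(t_1,\dots,t_m)$ with $t_1<\dots<t_m$. Then $M_\Lambda=\diag(\ell_1,\dots,\ell_m)$, where $\ell_r=xt_r^2+2yt_r+z$. At the point $\pi_{il}=(1,-(t_i+t_l)/2,\,t_it_l)$ we have $\ell_r=(t_r-t_i)(t_r-t_l)$. Rows $i$ and $l$ of $M_{\Lambda+\epsilon E}(\pi_{il})$ are therefore divisible by $\epsilon$, and
\[
\Psi_\epsilon(E)=\Big(\frac{f_{\Lambda+\epsilon E}-f_\Lambda}{\epsilon},\ \Big(\frac{f_{\Lambda+\epsilon E}(s;\pi_{il})}{\epsilon^2}\Big)_{i<l}\Big)
\]
is polynomial in $(\epsilon,E)$, with values in a finite-dimensional space.

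Put $S_i=E_{ii}+E_{ii}^\sim$. The first component of $\Psi_0$ is
\[
\sum_iS_i\,(xt_i+y)\prod_{r\neq i}\ell_r ,
\]
and its restriction to $\ell_i=0$ gives $S_i$. The $\{i,l\}$ block of $M_{\Lambda+\epsilon E}(\pi_{il})$ is
\[
\epsilon\,\frac{t_i-t_l}{2}\begin{bmatrix}S_i&N_{il}\\N_{il}^\sim&-S_l\end{bmatrix}+O(\epsilon^2).
\]
So the other components of $\Psi_0$ are nonzero multiples of $S_iS_l+N_{il}N_{il}^\sim$. Consequently, $\Psi_0$ has the same fibers, and its differential the same kernel, as the map
\begin{equation}\label{eq:model}
E\mapsto\big((S_i)_i,\ (N_{il}N_{il}^\sim)_{i<l}\big).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:two}}

The degree of $\Delta$ is at most $4n$. For $G=\Lambda+\epsilon E$, the polynomial $\Delta/\epsilon^2$ tends to $-(t_1-t_2)^2\nu_{12}\nu_{12}^\sim$ as $\epsilon\to0$. Regular pairs exist by \eqref{eq:roots}, so the hypothesis on $\Delta$ is generic.

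The polynomial $\Delta$ is real and even. On $j\R$ it is the determinant of a traceless Hermitian matrix, hence nonpositive, so it has no simple root there. Thus $2n$ roots lie in $\C_+$ and $n\leq\rho\leq2n$. Moreover, $\Delta$ has exactly $2^\rho$ monic, real, even divisors. By Corollary~\ref{cor:min} and \eqref{eq:poles}, it suffices to match these divisors with the classes of $H\in\Sigma$ such that $f_H=f_G$ and $\chi_H=\chi_G$.

Two complex $2\times2$ matrices have a common eigenvector exactly when their commutator is singular \cite{Shemesh}. So at each root $\zeta$ of $\Delta$, the matrices $\hat G(\zeta)$ and $\hat G^\sim(\zeta)$ have a common eigenline $\mathcal L_\zeta$. It is unique, since otherwise the commutator would vanish and $\zeta$ would be a multiple root. Uniqueness gives
\begin{equation}\label{eq:lines}
\mathcal L_{\bar\zeta}=\overline{\mathcal L_\zeta},\qquad \mathcal L_{-\zeta}^T\mathcal L_\zeta=0 .
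\end{equation}

\emph{From a twin to a divisor.} Since $\Delta\not\equiv0$, the matrices $I,G,G^\sim,GG^\sim$ form a basis of $\R(s)^{2\times2}$. By the Cayley--Hamilton identity and its polarization, their multiplication table depends only on $\chi_G$, $\chi_G^\sim$ and $\tr G^\sim G$. These data are shared by $H$. Hence $G\mapsto H$, $G^\sim\mapsto H^\sim$ defines a unital endomorphism of the matrix algebra, which is inner:
\[
H=T^{-1}GT,\qquad H^\sim=T^{-1}G^\sim T .
\]
Take $T$ polynomial with coprime entries. It is then unique up to a real constant. Let $\diag(1,\tau)$ be its Smith form. The polynomial $\tau$ depends only on the class of $H$.

Both $T^{-1}\hat GT$ and $T^{-1}\hat G^\sim T$ are polynomial. In the Smith basis, $\hat G$ and $\hat G^\sim$ are therefore upper triangular modulo $\tau$. It follows that $\tau$ divides $\Delta$, and that $T(\zeta)$ has range $\mathcal L_\zeta$ at each root of $\tau$.

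Next, $TT^\sim$ commutes with $G$ and $G^\sim$, so it is scalar and $T^\sim$ is a multiple of $\adj T$. Both have coprime entries, so the multiplier is constant. Thus $T^\sim T=\gamma\tau I$ with $\gamma\in\R$, and $\tau$ is even. Writing $\gamma\tau=\theta^\sim\theta$, we see that $U=T/\theta$ is all-pass and $H=U^\sim GU$.

\emph{Injectivity.} Suppose $T_1$ and $T_2$ give the same $\tau$. They have the same range at each of its roots, and these roots are simple. So $T_1^{-1}T_2=(\adj T_1)T_2/\det T_1$ is polynomial. It is also a constant multiple of an all-pass matrix, hence bounded on $j\R$. It is therefore a multiple of a constant orthogonal matrix.

\emph{Surjectivity.} Given $\tau$, consider the module of all $v\in\R[s]^2$ with $v(\zeta)\in\mathcal L_\zeta$ at every root of $\tau$. It is invariant under $\hat G$ and $\hat G^\sim$ and has real codimension $\deg\tau$. The determinant of a basis matrix $T_0$ is thus a constant multiple of $\tau$. By \eqref{eq:lines}, $T_0^\sim T_0/\tau$ is polynomial. It has constant determinant and is definite on $j\R$, so it equals $\pm V^\sim V$ with $V$ unimodular.

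Put $T=T_0V^{-1}$ and $H=T^{-1}GT$. Since $T^\sim T=\pm\tau I$, the system $H$ is all-pass similar to $G$, and $H^\sim=T^{-1}G^\sim T$. By invariance of the module, $dH$ is polynomial. Its determinant is $\det\hat G$, which vanishes at each $a_k$, so the residues of $H$ have rank at most one. They are nonzero by \eqref{eq:den}. Hence $H\in\Sigma$, and its divisor is $\tau$. \hspace*{\fill}~\QED

\subsection{One System with Only the Elementary Twins}

From now on $m\geq3$. Let $\cM$ be the set of systems in $\Sigma$ for which $D+D^T$ is diagonal with strictly increasing entries. This is a connected real-analytic manifold. Let $\cM'\supset\cM$ be defined in the same way, with zero residues allowed. Write $\Phi(G)=f_G$. Transposition and conjugation by diagonal sign matrices generate a finite group $\Gamma$, which acts on $\cM'$ and preserves $\Phi$.

On $\cM'$, the value $\Phi(G)$ determines $D+D^T$, through $f_G(\infty;0,y,z)$. It also determines $\tr G^\sim G$ and $\tr(G+G^\sim)^2$, and hence the Frobenius norms
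\begin{equation}\label{eq:norms}
\|G(\jw)\|_F,\qquad\|G(\jw)-G(\jw)^*\|_F .
\end{equation}

Let $\cX$ be the complex vector space of tuples $(D,b,c)$, where $D\in\C^\mm$ and $b_k,c_k\in\C^m$ for $k=1,\dots,n$. Setting $R_k=b_kc_k^T$, we also regard $\Phi$ and $\Psi_\epsilon$ as polynomial maps on $\cX$. Put
\[
n_0=\tbinom m2+n .
\]
This is the dimension of the group generated by orthogonal similarities and the rescalings $(b_k,c_k)\mapsto(tb_k,c_k/t)$.

\begin{lemma}\label{lem:kernel}
If all pairs are regular at $E$, then every tangent vector in $\ker\dd\Psi_0$ has $\dot R_k=0$ for all $k$, and $\dot D$ symmetric with zero diagonal. Outside an algebraic subset of $\cX$ of codimension at least two, $\dim\ker\dd\Psi_0\leq n_0$.
\end{lemma}
\begin{proof}
We use \eqref{eq:model}. From $\dot S_i=0$ we get $\dot D_{ii}=0$ and $\dot R_{k,ii}=0$. For a regular pair, the equation $\dot\nu\nu^\sim+\nu\dot\nu^\sim=0$ forces $\dot\nu$ to be a constant multiple of $\nu$, and then to be zero. Hence $\dot\kappa_{il}=\dot R_{k,il}=\dot R_{k,li}=0$. This proves the first claim.

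The pair $\{i,l\}$ is irregular on the zero set of a nonzero polynomial $\delta_{il}$ in $\kappa_{il}$ and the $i$th and $l$th entries of the vectors $b_k,c_k$. No nonconstant factor of $\delta_{il}$ involves only the $i$th entries. Indeed, such a factor would vanish at a point with $(b_{k,i},c_{k,i})\neq(0,0)$ for all $k$. There we could choose the $l$th entries so that all $\sigma_k\neq0$, and take $\kappa_{il}$ large, which makes the pair regular. The same holds with $i$ and $l$ exchanged, so the $\delta_{il}$ are pairwise coprime.

The identity $N_{il}+N_{il}^\sim\equiv0$ requires both $\kappa_{il}=0$ and $R_{1,il}=R_{1,li}$. So outside a set of codimension two, all $b_k$, $c_k$ and $N_{il}+N_{il}^\sim$ are nonzero, and at most one pair is irregular. If $\{i,l\}$ is irregular, we may also assume that $R_{k,rr}\neq0$ for all $k$ and all $r\notin\{i,l\}$, since $\delta_{il}$ does not involve the $r$th entries.

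In that case, differentiating $R_{k,il}R_{k,rr}=R_{k,ir}R_{k,rl}$ gives $\dot R_{k,il}=0$, and likewise $\dot R_{k,li}=0$. Then $\dot\kappa_{il}(N_{il}+N_{il}^\sim)=0$, so $\dot\kappa_{il}=0$. The conclusion of the first claim therefore still holds. It leaves $\binom m2$ directions for $\dot D$ and one rescaling for each $k$.
\end{proof}

\begin{lemma}\label{lem:one}
There is $G\in\cM$ at which $\Phi|_\cM$ is an immersion and whose fiber under $\Phi|_{\cM'}$ is $\Gamma G$.
\end{lemma}
\begin{proof}
\emph{Step 1: the limit problem.} We construct $E\in\Sigma$ with $D$ skew-symmetric. Choose its residues generically, so that all their entries are nonzero and every pair satisfies $\sigma_k\neq0$ for all $k$, $R_{1,il}\neq\pm R_{1,li}$, and
\begin{equation}\label{eq:gen}
\sum_{k\in K}\frac{\sigma_k}{a_h^2-a_k^2}\neq0\quad\text{for all }K\neq\emptyset\text{ and }h\notin K .
\end{equation}
The real numbers $\kappa_{il}$ will be large, so that all pairs are regular.

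Let $E'$ have skew-symmetric feedthrough and residues of rank at most one, and let $\Psi_0(E')=\Psi_0(E)$. By \eqref{eq:model}, $E'_{ii}=E_{ii}$ and $N'_{il}=u_{il}N_{il}$, where
\[
u_{il}=\pm\prod_{\zeta\in J_{il}}\frac{s+\zeta}{s-\zeta},\qquad u_{li}=1/u_{il},
\]
and $J_{il}$ is a subset of the roots \eqref{eq:roots}. Taking residues gives $R'_{k,il}=u_{il}(a_k)R_{k,il}$. A matrix $R$ of rank at most one satisfies $R_{il}R_{lr}R_{ri}=R_{ii}R_{ll}R_{rr}$. Hence
\begin{equation}\label{eq:cocycle}
u_{il}(a_k)\,u_{lr}(a_k)\,u_{ri}(a_k)=1
\end{equation}
for all $k$ and all distinct $i,l,r$.

There are finitely many choices of the signs and of the labels of the roots in the sets $J_{il}$. For each choice, \eqref{eq:cocycle} is meromorphic near zero in the independent variables $1/\kappa_{il}$, $i<l$. Fix large real $\kappa_{il}$ at which \eqref{eq:cocycle} holds only for the choices that satisfy it identically. For these choices, each $u_{il}(a_k)$ is a nonzero constant as a function of $\kappa_{il}$.

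By \eqref{eq:roots}, $J_{il}$ then contains both or neither of $\zeta_k^\pm$, since otherwise $u_{il}(a_k)$ would tend to $0$ or $\infty$. So $J_{il}=\{\zeta_k^\pm\mid k\in K\}$ for some $K$. For $h\notin K$, the logarithmic derivative of $u_{il}(a_h)$ with respect to $1/\kappa_{il}$ at zero is $-2a_h$ times the sum in \eqref{eq:gen}. Thus $K$ is empty or full, which means $u_{il}=\pm1$ or $u_{il}=\pm N_{li}/N_{il}$.

The ratios $R_{1,li}/R_{1,il}$ differ from $\pm1$, and their product around any triangle is $1$. So \eqref{eq:cocycle} with $k=1$ rules out triangles in which exactly one or two pairs have full $K$. All pairs are therefore of the same type. After transposing $E'$ if necessary, every $u_{il}$ is $\pm1$. Then \eqref{eq:cocycle} gives signs $\eta_i$ with $u_{il}=\eta_i\eta_l$. Hence $E'\in\Gamma E$.

\emph{Step 2: small $\epsilon$.} Restrict $\Psi_\epsilon$ to systems in $\Sigma$ with skew-symmetric feedthrough. By Lemma~\ref{lem:kernel}, $\Psi_0$ is then an immersion at $E$. So for all small $\epsilon$, the map $\Psi_\epsilon$ is an injective immersion on one fixed neighborhood of $E$. The diagonal matrix $D+D^T$ is a smooth function of $\Phi$ on $\cM$. It follows that $\Phi|_\cM$ is an immersion at $G_\epsilon=\Lambda+\epsilon E$ for small $\epsilon>0$.

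Any point of the fiber of $G_\epsilon$ has the form $\Lambda+\epsilon E_\epsilon$, where $E_\epsilon$ has skew-symmetric feedthrough. By \eqref{eq:norms}, $\|E_\epsilon-E_\epsilon^\sim\|_F=\|E-E^\sim\|_F$ on $j\R$. The linear map $E'\mapsto E'-E'^\sim$ is injective on the finite-dimensional space spanned by such systems, by \eqref{eq:poles}. So the $E_\epsilon$ are bounded.

Suppose that $E_\epsilon\notin\Gamma E$ along a sequence $\epsilon\to0$. A subsequence converges to some $E'$ with $\Psi_0(E')=\Psi_0(E)$. By Step~1, after applying an element of $\Gamma$, we have $E'=E$. Then $\Psi_\epsilon(E_\epsilon)=\Psi_\epsilon(E)$ forces $E_\epsilon=E$ for small $\epsilon$, a contradiction.
\end{proof}

\subsection{The Rank Drops Only in Codimension Two}

For a constant $D\in\C^\mm$, write $\phi(D)=f_D$. Here $D^\sim=D^T$, so $M_D$ is complex symmetric.

\begin{lemma}\label{lem:static}
Let $Z\subset\C^\mm$ be an irreducible hypersurface with $\Lambda\notin Z$. Then $Z$ or its transpose $Z^T$ contains a matrix $D$ such that:
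\begin{enumerate}
\renewcommand{\theenumi}{\textup{(\alph{enumi})}}\renewcommand{\labelenumi}{\theenumi}
\item $\dim\ker\dd\phi_D\leq\binom m2$;
\item $\phi(D)$ is irreducible over $\C$;
\item $\ker\dd\phi_D$ contains no matrix of rank one.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that, on a dense open subset of $Z$ or of $Z^T$,
\begin{equation}\label{eq:corank}
\dim\ker M_D(x,y,z)\leq1\quad\text{for all }(x,y,z)\neq0 .
\end{equation}

Suppose that \eqref{eq:corank} fails at a point with $xz\neq y^2$. The matrix $M_D$ is the Gram matrix of the nondegenerate bilinear form $\stbt xyyz\otimes I$ on the graph $V=\{(Dv,v)\}$. So there is an isotropic plane $V_0$ with $V_0\subset V\subset V_0^\perp$. Since $m\geq3$, the isotropic planes of $\C^{2m}$ form an irreducible variety of dimension $4m-7$. The triples $((x:y:z),V_0,V)$, with $V$ of dimension $m$, thus form an irreducible variety of dimension
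\[
2+(4m-7)+(m-2)^2=m^2-1 .
\]
The closure $Y_1$ of the set of such $D$ is therefore irreducible, of dimension at most $m^2-1$. It contains $\Lambda$, as the point $\pi_{12}$ shows. Hence $Y_1$ contains neither $Z$ nor $Z^T$.

Suppose that \eqref{eq:corank} fails at a point with $xz=y^2$. Then $x\neq0$, and $A^TA$ has a kernel of dimension at least two for some $A=D-\lambda I$. Either $\dim\ker A^T\geq2$, or $\ker A^T$ contains a nonzero vector $Av$. In both cases $D^T$ has an eigenvector $w$ with $w^Tw=0$. The set $Y_2$ of matrices with this property is the image of a vector bundle of rank $m^2-m+1$ over an irreducible projective quadric of dimension $m-2$. It is closed and irreducible, of dimension at most $m^2-1$.

Moreover, $Y_2\neq Y_2^T$. To see this, choose $T$ with $T^TT=\mathbf 1\mathbf 1^T-I$, where $\mathbf 1$ is the all-ones vector. This matrix has zero diagonal, while its inverse $\frac1{m-1}\mathbf 1\mathbf 1^T-I$ has no zero on its diagonal. So $T\Lambda T^{-1}$ lies in $Y_2^T$ but not in $Y_2$. It follows that $Y_2$ cannot contain both $Z$ and $Z^T$. Exchanging them if necessary, we get \eqref{eq:corank} on a dense open subset of $Z$.

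(a) Assume \eqref{eq:corank}. The first half of the following argument proves directly a special case of the exactness of J\'ozefiak's complex \cite{Jozefiak}. The symmetric matrix $B=xD^TD+y(D+D^T)$ is nonderogatory for all $(x,y)\neq0$. Its commutant consists of polynomials in $B$, so $X\mapsto BX-XB$ is injective on skew-symmetric matrices. By a dimension count, the image consists of all symmetric $\dot B$ with $\tr B^r\dot B=0$ for $0\leq r<m$.

If $\dot D\in\ker\dd\phi_D$, the induced variation $\dot B$ satisfies these equations. So $\dot B=BX-XB$ for a unique skew-symmetric $X(x,y)$. This $X$ is holomorphic and homogeneous of degree zero, hence constant.

The variation $F=\dot D-(DX-XD)$ leaves $B$ unchanged. Thus $F^T=-F$ and $D^TF=FD$. By \eqref{eq:corank}, $D$ has a cyclic vector $v$. The numbers $(D^iv)^TF(D^lv)=v^TFD^{i+l}v$ are symmetric in $i$ and $l$, so $F$ is symmetric, as in \cite{Taussky}. Hence $F=0$, which proves (a).

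(b) By (a), $\phi(Z)$ has dimension at least $m^2-1-\binom m2=\binom{m+1}2-1$. Suppose that $\phi(D)$ has two factors, monic in $z$, of degrees $m_1,m_2\geq1$ with $m_1+m_2=m$. By \eqref{eq:conic}, the $m$ coefficients of $\chi_D$ leave finitely many possibilities for their restrictions to the conic $xz=y^2$. Each factor is determined by its restriction up to adding a multiple of $xz-y^2$. So the reducible values of $\phi$ lie in a set of dimension at most
\[
m+\tbinom{m_1}2+\tbinom{m_2}2=\tbinom{m+1}2-m_1m_2\leq\tbinom{m+1}2-2 .
\]
Hence (b) holds for generic $D\in Z$.

(c) We have
\begin{equation}\label{eq:dphi}
\dd\phi_D(vw^T)=2w^T(\adj M_D)(xD^T+yI)v .
\end{equation}
Suppose that this vanishes with $v\neq0$, and set $y=1$. Expanding $M_D^{-1}$ in powers of $1/z$ gives $w^TB^r(xD^T+I)v=0$ for all $r\geq0$. By (b), the characteristic polynomial of $B$ is irreducible over $\C(x)$, so every nonzero vector is cyclic for $B$. Therefore $w=0$.
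\end{proof}

\begin{remark}\label{rem:generic}
Taking for $Z$ any hyperplane that misses $\Lambda$, we see that $\phi(D)$ is irreducible for some $D$, hence for generic $D$. So a system with generic $G(\infty)$ is exposed, with $\omega_0=\infty$.
\end{remark}

\begin{lemma}\label{lem:codim}
The algebraic set
\[
\cN=\{\xi\in\cX\mid\dim\ker\dd\Phi_\xi>n_0\}
\]
has codimension at least two in $\cX$.
\end{lemma}
\begin{proof}
We use the following limit principle twice. Let a map $\Theta_\epsilon(\xi)$ and a scalar $Q_\epsilon(\xi)$ be polynomial in $(\epsilon,\xi)$, with $Q_0\not\equiv0$. If $\dim\ker\dd\Theta_\epsilon>n_0$ on $\{Q_\epsilon=0\}$ for all $\epsilon\neq0$, then the same holds for $\epsilon=0$. Indeed, every zero of $Q_0$ is a limit of zeros of $Q_\epsilon$ by Hurwitz's theorem, and the dimension of a kernel is upper semicontinuous.

Suppose that $\cN$ contains the zero set of a nonconstant irreducible polynomial $P$.

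\emph{Step 1.} Write $P(\Lambda+\epsilon D,\epsilon b,c)=\epsilon^rQ_\epsilon(D,b,c)$ with $Q_0\not\equiv0$. Then $Q_0$ is homogeneous of degree $r$ in $(D,b)$. Apply the principle to $\Psi_\epsilon$, which is an affine function of $\Phi(\Lambda+\epsilon D,\epsilon b,c)$. By Lemma~\ref{lem:kernel}, $Q_0$ cannot vanish on a hypersurface, so it is constant. Hence $r=0$, and
\begin{equation}\label{eq:const}
P(\Lambda,0,c)\ \text{is a nonzero constant.}
\end{equation}
In particular $\cN\neq\cX$, since otherwise an entry of $b_1$ could serve as $P$. So $\{P=0\}$ is an irreducible component of $\cN$.

\emph{Step 2.} The set $\cN$ is invariant under $(b_k,c_k)\mapsto(tb_k,c_k/t)$. It is also invariant under $(D,b)\mapsto(tD,tb)$, because $f_{tG}(s;x,y,z)=f_G(s;t^2x,ty,z)$. These connected groups preserve each component of $\cN$, so they multiply $P$ by powers of $t$. For the first kind, the power is zero by \eqref{eq:const}. Thus every monomial of $P$ has equal degrees in $b_k$ and $c_k$, and
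\[
P_0(D)\coloneqq P(D,0,c)=P(D,b,0)
\]
depends only on $D$. The degree of $P$ in $(D,b)$ is positive, since otherwise $P$ would be constant. So $P_0$ is homogeneous of positive degree, and $P_0(\Lambda)\neq0$.

Let $Z$ be a component of $\{P_0=0\}$. The transposition $(D,b,c)\mapsto(D^T,c,b)$ preserves $\Phi$, and composing $P$ with it replaces $Z$ by $Z^T$. We may therefore assume that $Z$ contains a matrix $D$ as in Lemma~\ref{lem:static}.

\emph{Step 3.} Apply the principle with $Q_\epsilon=P(D,\epsilon b,c)$ and
\[
\Theta_\epsilon=\big(\phi(D),\ \epsilon^{-1}(\Phi(D,\epsilon b,c)-\phi(D))\big).
\]
This is a linear function of $\Phi(D,\epsilon b,c)$, whose value at $s=\infty$ is $\phi(D)$. We conclude that $\dim\ker\dd\Theta_0>n_0$ at the matrix $D$ of Step~2, for all $b,c$. By \eqref{eq:dphi} and the symmetry of $\adj M_D$,
\[
\Theta_0=\Big(\phi(D),\ \sum_k\frac{a_k}{s^2-a_k^2}\,\dd\phi_D(b_kc_k^T)\Big).
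\]
The functions $a_k/(s^2-a_k^2)$ are linearly independent.

By (c), the linear map $\dd\phi_D$ has no nonzero zero on the cone of matrices of rank at most one. It is therefore a finite map on this cone, and so an immersion at a generic point. Choose each $b_kc_k^T$ to be such a point. The vectors of $\ker\dd\Theta_0$ with $\dot D=0$ are then spanned by the $n$ rescalings. By (a), $\dot D$ ranges over a space of dimension at most $\binom m2$. Hence $\dim\ker\dd\Theta_0\leq n_0$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:three}}

A generic $G\in\Sigma$ is exposed, irreducible and orthogonally similar to a point of $\cM$. By Lemma~\ref{lem:det} and Corollary~\ref{cor:min}, a twin $H$ of degree at most $n$ satisfies $f_H=f_G$ and lies in $\Sigma$ after a possible time reversal. Since $f_H$ gives the spectrum of $H(\infty)+H(\infty)^T$, this twin is also orthogonally similar to a point of $\cM$. We must show that a generic fiber of $\Phi|_\cM$ is a single $\Gamma$-orbit. We use the standard facts on semialgebraic sets and their dimension \cite{BCR}.

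\emph{Compactness.} If $G_r\to G$ in $\cM'$ and $H_r\in\cM'$ satisfy $\Phi(H_r)=\Phi(G_r)$, then $(H_r)$ has a subsequence converging in $\cM'$. Indeed, $H_r$ and $G_r$ have the same $D+D^T$, and the $H_r$ are bounded by \eqref{eq:norms}.

\emph{A connected set of regular fibers.} Let $\mathcal E$ be the union of $\cM'\setminus\cM$ and the set of points where $\Phi|_\cM$ is not an immersion. It is closed and semialgebraic. Consider the real form of $\cX$ in which $D$ is real and conjugate poles carry conjugate vectors. Near a point representing an element of $\cM$, it is the product of a piece of $\cM$ and a piece of the $n_0$-dimensional symmetry group, along which $\Phi$ is constant. So Lemma~\ref{lem:codim} bounds the dimension of the non-immersion set by $\dim\cM-2$. The set $\cM'\setminus\cM$ has dimension at most $\dim\cM-(2m-1)$. Hence $\dim\mathcal E\leq\dim\cM-2$.

The set $\Phi^{-1}(\Phi(\mathcal E))\subset\cM'$ is closed, by compactness. It obeys the same dimension bound, since $\Phi$ is locally injective off $\mathcal E$. Its complement $\mathcal U$ is therefore open, dense and \emph{connected} in $\cM$.

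\emph{Continuation.} Let $\mathcal T$ be the semialgebraic set of $G\in\mathcal U$ whose fiber is larger than $\Gamma G$. Take any $G\in\mathcal U$. Its fiber is compact and discrete, say $\{H_1,\dots,H_q\}$. Choose disjoint neighborhoods $V_i$ of the $H_i$ on which $\Phi$ is an analytic embedding.

By compactness, the fiber of every $G'$ in a small connected neighborhood $V$ of $G$ lies in $\bigcup_iV_i$. If $H_i=\gamma G$ with $\gamma\in\Gamma$, its only point in $V_i$ is $\gamma G'$. Hence
\[
\mathcal T\cap V=\bigcup_{i:\,H_i\notin\Gamma G}\{G'\in V\mid\Phi(G')\in\Phi(V_i)\}.
\]
For small $V$, each set on the right is the common zero set of real-analytic functions on $V$. It is thus nowhere dense or equal to $V$. So if $G$ is a limit of interior points of $\mathcal T$, then $V\subset\mathcal T$.

The interior of $\mathcal T$ is therefore open and closed in $\mathcal U$. The system of Lemma~\ref{lem:one} lies in $\mathcal U\setminus\mathcal T$, so this interior is empty. It follows that the exceptional systems form a semialgebraic subset of $\Sigma$ of lower dimension, which lies in a proper algebraic subset.

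\emph{The four classes are distinct.} Time reversal changes the poles, by \eqref{eq:poles}. An orthogonal similarity between points of $\cM$ is a diagonal sign matrix. Hence $G$ and $G^T$ are not orthogonally similar when $R_{1,12}\neq\pm R_{1,21}$, which holds generically. \hspace*{\fill}~\QED

\end{document}
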